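\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{booktabs}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf A Short Convergence Proof for Two Extended BB-like Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu's LEFT and RIGHT methods use step sizes outside the interval between the two Barzilai-Borwein (BB) step sizes. We give a short proof that both methods converge $R$-linearly on strictly convex quadratics in every dimension. The idea is to multiply the gradient by a large negative power of the Hessian. By Jensen's inequality, the norms $v_k$ of the resulting vectors satisfy $v_{k+1}\le qv_k+\delta v_{k-1}$, where $q<1$ is fixed and $\delta$ tends to zero as the power grows. No induction over the eigenvalues and no compactness argument is needed. The constants are explicit and independent of the dimension, and the proof also covers the original BB methods.
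\end{abstract}

\section{Introduction}\label{sec:intro}
Given a point $\x_1$ and a scalar $\alpha_1>0$, a gradient method generates the iterates
\begin{equation}\label{equ:iter}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k).
\end{equation}
We study it on the problem
\begin{equation}\label{equ:qua}
\min_{\x\in\mathbb{R}^n} f(\x)=\frac12\x^{\T}A\x-\mathbf{b}^{\T}\x
\end{equation}
with $A$ symmetric and positive definite. For $k\ge2$, put $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}=A\sss_{k-1}$. The two scalars of Barzilai and Borwein (BB) \cite{BB} are
\begin{equation}\label{equ:BB}
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}}=\frac{\g_{k-1}^{\T}A\g_{k-1}}{\g_{k-1}^{\T}\g_{k-1}}
\quad\text{and}\quad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}=\frac{\g_{k-1}^{\T}A^2\g_{k-1}}{\g_{k-1}^{\T}A\g_{k-1}}.
\end{equation}

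Raydan \cite{Raydan} proved convergence of the BB method by an induction over the eigenvalues of $A$, and Dai and Liao \cite{DaiLiao} refined the induction to obtain an $R$-linear rate. Their argument has been extended to other step sizes \cite{Dai} and to Hilbert spaces \cite{AzmiKunisch}. The extension closest to our setting is that of Ferrandi, Hochstenbach and Kreji\'c \cite{FHK}, whose scalars may lie outside the spectral interval of $A$. The simplest version known to us is due to Li and Sun \cite{LiSun}; see also \cite{LiHuang}. It gives the rate $1-1/\kappa$ for BB1, where $\kappa$ is the condition number. It distinguishes two modes for each gradient component, defines one constant per eigenvalue recursively, and uses a minimal counterexample at each stage of the induction. Yang and Yuan have given three further proofs for BB1, BB2 and fixed weighted Rayleigh quotients. One obtains the sharp rate $(\kappa-1)/(\kappa+1)$ through ergodic theory \cite{YYsharp}. Another combines a Lyapunov function with compactness and an induction over subsets of the spectrum \cite{YYlyap}. The third derives a rate from Raydan's theorem by compactness \cite{YYcone}.

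Recently, Xu \cite{Xu} proposed the LEFT and RIGHT methods, which use, respectively,
\begin{equation}\label{equ:LR}
\alpha_k^{L}=\frac{\alpha_k^{BB1}}{p_k}\quad\text{and}\quad\alpha_k^{R}=p_k\,\alpha_k^{BB2},
\qquad p_k=1+\sin\theta_k,\quad\theta_k=\angle(\sss_{k-1},\yy_{k-1}).
\end{equation}
The main result of that paper \cite[Theorems 2 and 5]{Xu} states that, on problem \eqref{equ:qua}, each method either terminates or converges $R$-linearly. The argument there uses a separate lemma for each method. It is carried out for $n=2$ and for the \emph{fixed-parameter variants}, in which $p_k$ is replaced by a constant $p$.

In this work, we prove the result for all $n$, both for \eqref{equ:LR} and for the fixed-parameter variants, from a single inequality for $\|A^{-N}\g_k\|_2$ with $N$ large. Some ingredients are classical. The contraction of the components with small eigenvalues and a crude bound on the growth over two steps are used in \cite{Raydan,DaiLiao,LiSun}. Reading the squared gradient components as a probability distribution goes back to Akaike \cite{Akaike}. What is new, to our knowledge, is that the weight $A^{-N}$ and Jensen's inequality together replace the whole induction.

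Section \ref{sec:bounds} bounds the step sizes, and Section \ref{sec:conv} completes the convergence proof. The remaining material is supplementary: Section \ref{sec:stab} recovers the stability criteria of \cite{Xu}, and Section \ref{sec:mod} treats the two truncated methods of that paper. We write $\|\cdot\|_2$ for the Euclidean norm, $\lambda_1\ge\dots\ge\lambda_n>0$ for the eigenvalues of $A$, and $\kappa=\lambda_1/\lambda_n$. The coordinates of $\g_k$ in a corresponding orthonormal eigenbasis are $\g_k^{(i)}$, so that \eqref{equ:iter} gives
\begin{equation}\label{equ:comp}
\g_{k+1}^{(i)}=\Big(1-\frac{\lambda_i}{\alpha_k}\Big)\g_k^{(i)}.
\end{equation}
The iteration stops if a gradient vanishes, and in the proofs we assume that this never happens.

\section{Bounds on the step sizes}\label{sec:bounds}
All we need to know about a method is that, for some constants $c\in[1,2)$ and $M\ge\lambda_1$,
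\begin{equation}\label{equ:cond}
\frac{\alpha_k^{BB1}}{c}\le\alpha_k\le M\qquad\text{for all }k\ge2.
\end{equation}
A lower bound by a multiple of $\alpha_k^{BB1}$ is also used in \cite{FHK}. With \eqref{equ:cond} we associate the number
\begin{equation*}
r_*=\max\Big\{c-1,\;1-\frac{\lambda_n}{M}\Big\}<1.
\end{equation*}

\begin{property}\label{prop:bounds}
Condition \eqref{equ:cond} holds with the following constants.
\begin{center}
\begin{tabular}{lccc}
\toprule
Method & $c$ & $M$ & $r_*$\\
\midrule
LEFT & $2-1/\kappa$ & $\lambda_1$ & $1-1/\kappa$\\
RIGHT & $1$ & $2\lambda_1$ & $1-1/(2\kappa)$\\
LEFT with fixed $p\in[1,2)$ & $p$ & $\lambda_1$ & $\max\{p-1,\,1-1/\kappa\}$\\
RIGHT with fixed $p\ge1$ & $1$ & $p\lambda_1$ & $1-1/(p\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
\end{property}
\begin{proof}
By \eqref{equ:BB} and the Cauchy-Schwarz inequality, $\lambda_n\le\alpha_k^{BB1}\le\alpha_k^{BB2}\le\lambda_1$. It therefore suffices to show that $1\le p_k\le2-1/\kappa$. The distance from $\sss_{k-1}$ to the line spanned by $\yy_{k-1}=A\sss_{k-1}$ is $\|\sss_{k-1}\|_2\sin\theta_k$. Hence
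\begin{equation*}
0\le\|\sss_{k-1}\|_2\sin\theta_k\le\|\sss_{k-1}-\lambda_1^{-1}A\sss_{k-1}\|_2\le(1-1/\kappa)\|\sss_{k-1}\|_2.\qedhere
\end{equation*}
\end{proof}

\section{Convergence and stability analysis}\label{sec:analysis}

\subsection{Convergence of the LEFT and RIGHT methods}\label{sec:conv}

\begin{lemma}\label{lem:main}
Assume \eqref{equ:cond}. Let $q\in(r_*,1)$, let $N\ge1$ be an integer, and put $v_k=\|A^{-N}\g_k\|_2$. Then
\begin{equation}\label{equ:rec}
v_{k+1}\le q\,v_k+4\kappa^2\Big(\frac{c}{1+q}\Big)^{N}v_{k-1}\qquad\text{for all }k\ge3.
\end{equation}
\end{lemma}
\begin{proof}
Split the components of $A^{-N}\g_{k+1}$ into two groups. If $\lambda_i\le(1+q)\alpha_k$, the factor in \eqref{equ:comp} satisfies $-q\le1-\lambda_i/\alpha_k\le1-\lambda_n/M\le q$. For every other $i$, the weight $\lambda_i^{-N}$ is less than $((1+q)\alpha_k)^{-N}$. By the triangle inequality,
\begin{equation}\label{equ:split}
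v_{k+1}\le q\,v_k+\big((1+q)\alpha_k\big)^{-N}\|\g_{k+1}\|_2.
\end{equation}
For $j\ge2$ we have $\alpha_j\ge\lambda_n/2$, so \eqref{equ:comp} gives $\|\g_{j+1}\|_2\le2\kappa\|\g_j\|_2$. In particular,
\begin{equation}\label{equ:growth}
\|\g_{k+1}\|_2\le4\kappa^2\|\g_{k-1}\|_2.
\end{equation}
The numbers $w_i=(\g_{k-1}^{(i)})^2/\|\g_{k-1}\|_2^2$ sum to one, and $\sum_iw_i\lambda_i=\alpha_k^{BB1}\le c\alpha_k$. Since $t\mapsto t^{-2N}$ is convex and decreasing on $(0,\infty)$, Jensen's inequality gives $\sum_iw_i\lambda_i^{-2N}\ge(c\alpha_k)^{-2N}$, that is,
\begin{equation}\label{equ:jensen}
\|\g_{k-1}\|_2\le(c\alpha_k)^{N}v_{k-1}.
\end{equation}
Insert \eqref{equ:growth} and \eqref{equ:jensen} into \eqref{equ:split}. The powers of $\alpha_k$ cancel, and \eqref{equ:rec} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Apply to problem \eqref{equ:qua} the LEFT method, the RIGHT method, or any other method satisfying \eqref{equ:cond}, with arbitrary $\x_1$ and $\alpha_1>0$. Unless the iteration stops at the minimizer, $\|\g_k\|_2$ tends to zero $R$-linearly. More precisely, for each $r\in(r_*,1)$ there is an integer $N$, depending only on $\kappa$, $c$, $r_*$ and $r$, such that
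\begin{equation*}
\|\g_k\|_2\le3\kappa^{N+1}r^{k-3}\|\g_2\|_2\qquad\text{for all }k\ge3.
\end{equation*}
\end{theorem}
\begin{proof}
By Property \ref{prop:bounds}, condition \eqref{equ:cond} holds in every case. Let $q=(r_*+r)/2$. Since $c<1+q$, we can choose $N\ge1$ with $4\kappa^2\big(c/(1+q)\big)^N\le r(r-q)$. Adding $(r-q)v_k$ to both sides of \eqref{equ:rec} gives
\begin{equation}\label{equ:lyap}
v_{k+1}+(r-q)v_k\le r\big(v_k+(r-q)v_{k-1}\big)\qquad\text{for all }k\ge3.
\end{equation}
Thus $v_k\le r^{k-3}(v_3+v_2)$. Since $\lambda_n^Nv_j\le\|\g_j\|_2\le\lambda_1^Nv_j$ for every $j$, we conclude that
\begin{equation*}
\|\g_k\|_2\le\kappa^Nr^{k-3}\big(\|\g_3\|_2+\|\g_2\|_2\big)\le3\kappa^{N+1}r^{k-3}\|\g_2\|_2.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Under \eqref{equ:cond} alone, the threshold $r_*$ cannot be lowered. Let $\g_1$ be an eigenvector for $\lambda_n$. The constant choices $\alpha_k=\lambda_n/c$ and $\alpha_k=M$ both satisfy \eqref{equ:cond}, and they multiply $\|\g_k\|_2$ at each step by exactly $c-1$ and $1-\lambda_n/M$, respectively. The first choice also shows that the theorem fails for $c=2$.
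\end{remark}

\begin{remark}
The choice $p=1$ gives BB1 and BB2, for which we obtain every rate $r>1-1/\kappa$. For BB1, Li and Sun \cite{LiSun} reach $1-1/\kappa$ itself, with a prefactor for which they give a bound exponential in $n$. Our prefactor does not depend on $n$. We do not recover the sharp BB rate of \cite{YYsharp}.
\end{remark}

\subsection{Stability of the LEFT and RIGHT methods}\label{sec:stab}
The stability criteria of \cite{Xu} are local statements in two dimensions and play no role above. For completeness we derive them by the same linearization as in that paper, arranged so that one computation serves both methods.

Let $A=\operatorname{diag}\{\lambda,1\}$ with $\lambda>1$, fix $p\in(1,2)$, and put $\epsilon_k=(\g_{k-1}^{(1)}/\g_{k-1}^{(2)})^2$. Set $(t,z)=(p,\epsilon)$ for the LEFT method and $(t,z)=(1/p,\lambda\epsilon)$ for the RIGHT method, and define
\begin{equation*}
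\psi(\epsilon)=\frac{\lambda z+1}{z+1},\qquad h(\alpha)=\Big(\frac{\lambda-\alpha}{\alpha-1}\Big)^2.
\end{equation*}
Then $\alpha_k=\psi(\epsilon_k)/t$, and \eqref{equ:comp} gives
\begin{equation}\label{equ:eps}
\epsilon_{k+2}=h\big(\psi(\epsilon_k)/t\big)\,\epsilon_{k+1}.
\end{equation}

\begin{theorem}[Xu \cite{Xu}]\label{thm:stab}
Let
\begin{equation*}
a=\frac{t(\lambda+1)}{2},\qquad Q=\frac{8(a-1)(\lambda-a)}{t(\lambda-1)^2}.
\end{equation*}
\begin{enumerate}
\item The equilibrium $0$ of \eqref{equ:eps} is asymptotically stable if $a<1$ and unstable if $a>1$.
\item A positive equilibrium exists exactly when $1<a<\lambda$. It is asymptotically stable if $Q<1$ and unstable if $Q>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m=(\lambda+1)/2$. For $\alpha\ne1$, the sign of $h(\alpha)-1$ is that of $m-\alpha$. Near $0$ the multiplier in \eqref{equ:eps} is close to $h(1/t)$, and $m-1/t=(a-1)/t$. This proves the first claim.

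A point $\epsilon^*>0$ is an equilibrium exactly when $\psi(\epsilon^*)=tm=a$, and $\psi$ increases strictly from $1$ to $\lambda$. This gives the existence condition. Since $h'(m)=-8/(\lambda-1)$ and $\epsilon\psi'=(\psi-1)(\lambda-\psi)/(\lambda-1)$, the linearization at $\epsilon^*$ has characteristic polynomial $\mu^2-\mu+Q$, with $Q>0$. Its roots lie in $(0,1)$ if $Q\le1/4$ and have modulus $\sqrt Q$ otherwise. An equilibrium of a smooth recurrence is asymptotically stable when all characteristic roots have modulus below one, and unstable when some root has modulus above one \cite{Elaydi}. The second claim follows.
\end{proof}

For the LEFT method, $a>1$ always holds, $a<\lambda$ means $\lambda>p/(2-p)$, and $Q$ is the quantity called $q$ in \cite[Theorem 3]{Xu}. For the RIGHT method, $a<\lambda$ always holds, $a>1$ means $\lambda>2p-1$, and $Q$ equals $2\gamma$ in the notation of \cite[Section 3.2]{Xu}.

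\section{The two modified step sizes}\label{sec:mod}
Xu \cite{Xu} also introduces the truncated scalars
\begin{equation*}
\alpha_k^{ML}=\max\{\alpha_{k-1}^{BB1},\alpha_k^L\}\quad\text{and}\quad\alpha_k^{MR}=\min\{\alpha_{k-1}^{BB2},\alpha_k^R\},\qquad k\ge3,
\end{equation*}
and tests the resulting ML and MR methods numerically. Our proof applies to them with one more step of delay.

\begin{theorem}\label{thm:mod}
Apply the ML or MR method to problem \eqref{equ:qua}, with arbitrary $\x_1$ and $\alpha_1,\alpha_2>0$. Unless the iteration stops at the minimizer, $\|\g_k\|_2=O(r^k)$ for every $r\in(1-1/\kappa,1)$.
\end{theorem}
\begin{proof}
Let $c=2-1/\kappa$ and $q\in(1-1/\kappa,r)$. By Property \ref{prop:bounds}, for either method and each $k\ge3$ there is an index $j\in\{k-1,k-2\}$ with $\alpha_{j+1}^{BB1}/c\le\alpha_k\le\lambda_1$. Hence \eqref{equ:split} still holds. For $k\ge5$, the arguments for \eqref{equ:growth} and \eqref{equ:jensen} give $\|\g_{k+1}\|_2\le8\kappa^3\|\g_j\|_2\le8\kappa^3(c\alpha_k)^Nv_j$. Therefore
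\begin{equation*}
v_{k+1}\le q\,v_k+8\kappa^3\Big(\frac{c}{1+q}\Big)^N\max\{v_{k-1},v_{k-2}\}\qquad\text{for all }k\ge5.
\end{equation*}
Choose $N$ so that the coefficient of the maximum is at most $r^2(r-q)$, and choose $D$ so that $v_k\le Dr^k$ for $k\le5$. Since $qr^k+r^2(r-q)r^{k-2}=r^{k+1}$, this bound holds for all $k$. Finally, $\|\g_k\|_2\le\lambda_1^Nv_k$.
\end{proof}

\section{Conclusions and Discussion}
The $R$-linear convergence of the LEFT and RIGHT methods follows, in every dimension, from the single inequality \eqref{equ:rec}. A gradient component can fail to contract only if its eigenvalue exceeds the previous Rayleigh quotient by a fixed factor, and a large negative power of $A$ makes all such components negligible at once. Although $\|\g_k\|_2$ may oscillate, \eqref{equ:lyap} shows that a fixed norm of the pair $(\g_k,\g_{k-1})$ contracts at every step from $k=3$ on. The threshold $r_*$ is exact for the class \eqref{equ:cond}. We have not determined the exact worst-case rates of the two particular rules \eqref{equ:LR}.

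\end{document}
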